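# A Cube-Root Law for the Partition Discrepancy of VCG Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Prasad, and Sandholm introduced *partition discrepancy* to measure how well one random part of a market predicts an auction's revenue on another. We ask whether it is small whenever each bidder is small relative to the market, and we answer this for VCG auctions. With gross-substitutes bidders whose values are at most $1$, the partition discrepancy of VCG, averaged over the participation rate, is $O(W^{2/3})$, where $W$ is the optimal welfare. The exponent is tight. Gross substitutes is a maximal domain: any other valuation, together with unit-demand bidders, can force discrepancy $\Omega(W)$. Our main tool is a Chernoff bound for monotone set functions in which bounded Shapley values replace bounded differences. We then show that learning is much easier than partition discrepancy suggests. For $K$ reserve-price auctions selling $m$ items to unit-demand bidders, the worst-case average discrepancy is $\Theta(\min\{m,(Km)^{2/3}\})$. The optimal regret of learning from the non-participating bidders is only $\Theta((m^2\log K)^{1/3})$, and a single learning group attains it.

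## 1 Introduction

A seller who runs a combinatorial auction allocates $m$ indivisible items to a set $S$ of $n$ bidders. With no prior over valuations, she can try to tune the auction on some bidders and run it on the others. Balcan, Prasad, and Sandholm [2021] developed this approach for limited supply under the name *learning within an instance* (LWI). Their revenue guarantees lose an additive term called partition discrepancy. It is the gap between an auction's revenue on the participating bidders and its expected revenue on a group resampled from the rest.

The guarantees are informative only when this term is small. Balcan et al. show that it vanishes with high probability when a few bidder types are replicated many times over a fixed set of items. They also bound it in terms of the largest effect that one bidder can have on revenue. For the Vickrey-Clarke-Groves (VCG) auction, however, that effect can be the entire welfare of the market, even when every bidder is tiny.

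This leaves a basic question open. Welfare obeys a law of large numbers as soon as each bidder is small, however much the bidders differ from one another. Does VCG revenue obey one too? We show that it does for substitutes, at most participation rates and at an unusual speed. With complements, a constant fraction of the revenue can depend on the parity of the number of participants.

### 1.1 Setup and the Main Question

Each bidder $i$ has a monotone valuation $v_i:2^{[m]}\to[0,\bar v]$ with $v_i(\emptyset)=0$. For $T\subseteq S$, let $W(T)$ be the optimal welfare of the bidders in $T$. A valuation is *gross substitutes* (GS) if, whenever a bundle $X$ is demanded and some item prices rise, some bundle demanded at the new prices contains all items of $X$ whose prices did not change. It is *$\ell$-demand* if every bundle has a subset of at most $\ell$ items with the same value. Additive and unit-demand ($\ell=1$) valuations are GS.

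For a set function $f$ and $i\in T$, write $D_if(T)=f(T)-f(T\setminus\{i\})$. The *VCG auction with reserves* $r\in\mathbb R^m_{\ge0}$ picks an allocation $\alpha$ maximizing $\sum_{i\in T}(v_i(\alpha_i)-r(\alpha_i))$, where $r(b)=\sum_{j\in b}r_j$. If $F_r(T)$ is this maximum, bidder $i$ pays $v_i(\alpha_i)-D_iF_r(T)$. Ties are broken so that the set $X_r(T)$ of sold items minimizes $\sum_{j\in X_r(T)}2^j$. The revenue is
$$\mathsf{Rev}_r(T)=F_r(T)-\sum_{i\in T}D_iF_r(T)+r(X_r(T)).\tag{1}$$
Plain VCG is the case $r=0$. For a class $\mathcal M$ of auctions, let $\mathrm{OPT}_{\mathcal M}(T)=\sup_{M\in\mathcal M}\mathsf{Rev}_M(T)$.

We write $T[p]$ for a random subset of $T$ that keeps each bidder independently with probability $p$. LWI with parameters $p,q,N$ draws the participants $S_{par}=S[p]$ and then draws learning groups $S_1,\dots,S_N$ as independent copies of $(S\setminus S_{par})[q]$. It finds the auction $\widehat M\in\mathcal M$ with the highest average revenue on the learning groups and runs it on $S_{par}$. Partition discrepancy is
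$$\tau_{\mathcal M}(q,S_{par})=\sup_{M\in\mathcal M}\Big|\mathsf{Rev}_M(S_{par})-\mathbf E\big[\mathsf{Rev}_M(S_1)\mid S_{par}\big]\Big|.$$
The balanced choice is $q=p/(1-p)$, for which $S_1$ and $S_{par}$ have the same distribution. Let $\tau_{\mathcal M}(p)$ be the expected partition discrepancy under this choice.

**Example 1** (Identical items)**.** *There are $k$ identical items and $n>k$ unit-demand bidders of value $1$. VCG earns $k$ if more than $k$ bidders participate, and $0$ otherwise. So one bidder can move the revenue from $0$ to $W(S)$, and at $p=k/n$ the revenue is essentially a coin flip.*

Thus no nontrivial bound holds at every $p$. In this example only a narrow window of rates is bad, but a general market could have many such windows. We therefore study the *integrated partition discrepancy*
$$\bar\tau_{\mathcal M}=\int_0^{1/2}\tau_{\mathcal M}(p)\,dp .$$
Our main question is whether $\bar\tau_{\mathcal M}/W(S)\to0$ as $\bar v/W(S)\to0$, and how fast.

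### 1.2 Summary of the Contributions of this Paper

In Section 2 we show that a GS bidder's Shapley value for VCG *revenue* is at most $\bar v$ in every submarket. We then prove a Chernoff bound for all monotone set functions with this property.

In Section 3 we deduce that $\bar\tau_{\{\mathrm{VCG}\}}\le30\,\bar v^{1/3}W(S)^{2/3}$ for every GS population, with no dependence on the numbers of bidders, items, or types. We extend this to classes of $K$ auctions and prove a matching lower bound for every $K$. We then show that no valuation can be added to the GS domain.

In Section 4 we make the learning groups slightly smaller than the participatory group. This gives an LWI guarantee with no partition-discrepancy term, which holds at every $p\le1/2$ and already for $N=1$. The resulting regret is optimal up to a constant among all rules that learn from the non-participants.

### 1.3 Additional Related Research

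The general bound of Balcan et al. [2021] is of order $\|\tilde v\|_2\sqrt{n\,\mathrm{Pdim}(\mathcal M)}$ up to a logarithmic factor, where $\tilde v_i$ is the largest effect of bidder $i$ on the revenue from a large set. In Example 1 with $n\le3k$, every $\tilde v_i$ equals $W(S)$. Their later work on shrinking markets [Balcan *et al.*, 2022] bounds the expected revenue attainable on $S[p]$. Hsu et al. [2016] prove that demand and welfare at Walrasian prices generalize between samples when supplies are large. Janson and Sorkin [2013] give identities for the mean and variance of VCG payments in matroid procurement with independent random costs. We know of no earlier law of large numbers for VCG revenue that covers arbitrary GS populations.

Ausubel and Milgrom [2002] showed that GS bidders make welfare submodular and VCG revenue monotone in the set of bidders, and we build on this. Our maximal-domain theorem follows the pattern of Gul and Stacchetti [1999].

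Kalai [2004] linked small Shapley values to sharp thresholds of monotone Boolean functions. Kalai and Lifshitz [2025] proved the optimal form: Shapley values at most $h$ give a threshold of width $O(1/\log(1/h))$. We assume more, namely that the bound holds in every subgame. In return, Theorem 2 gives width $O(\sqrt h)$ and applies to real-valued functions. Its proof uses a truncated form of the potential of Hart and Mas-Colell [1989].

Averaging over a parameter to avoid critical values is standard in statistical physics [Ghirlanda and Guerra, 1998]. The tradeoff behind our exponent is familiar from monotone estimation [Kim and Pollard, 1990]. The price rounding in Corollary 2 is the usual discounting trick, used for example by Balcan et al. [2005].

## 2 Main Concentration Guarantee

In this section we identify the sense in which one bidder has little influence on revenue, and we turn it into a tail bound. Full proofs of all results are in the appendix.

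By the formula of Owen [1972], the Shapley value of $i\in T$ in the game $f$ restricted to $T$ is
$$\mathrm{Sh}_i(f,T)=\int_0^1\mathop{\mathbf E}_{A=(T\setminus\{i\})[s]}\big[f(A\cup\{i\})-f(A)\big]\,ds .$$
We call $f:2^S\to\mathbb R$ *$h$-diffuse* if it is nondecreasing, $f(\emptyset)=0$, and $\mathrm{Sh}_i(f,T)\le h$ for all $i\in T\subseteq S$. An auction is $h$-diffuse on $S$ if its revenue function is.

**Theorem 1.** *If all bidders are GS, then VCG is $\bar v$-diffuse. If they are also $\ell$-demand, then VCG with any reserves is $(\ell+1)\bar v$-diffuse.*

*Proof sketch.* In plain VCG, a bidder's Shapley value for revenue equals her Shapley value for welfare minus her utility. With reserves, her arrival also adds at most $\ell$ items to the sold set and removes none. □

Bundling preserves additive and unit-demand valuations. So for such bidders, every bundling-VCG auction [Kroer and Sandholm, 2015] is also $\bar v$-diffuse.

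Example 1 shows that a diffuse function need not be close to its mean. It is, however, trapped between its means at nearby participation rates. Let $R(p)=\mathbf E f(S[p])$, with $R(p)=f(S)$ for $p>1$.

**Theorem 2.** *Let $f$ be $h$-diffuse, let $p,\delta\in(0,1]$, and put $\lambda=\delta^2/(4h)$. Then*
$$\mathbf E\,e^{\lambda(f(S[p])-R(pe^{\delta}))}\le1\qquad\text{and}\qquad \mathbf E\,e^{\lambda(R(pe^{-\delta})-f(S[p]))}\le1 .$$
*Hence each of the events $f(S[p])\ge R(pe^\delta)+x$ and $f(S[p])\le R(pe^{-\delta})-x$ has probability at most $e^{-\delta^2x/(4h)}$.*

*For $pe^\delta\le1$, the same holds for the revenue of an auction with independent random valuations, provided it is $h$-diffuse on every realization. In that case all expectations, including $R$, also range over the valuations.*

*Proof sketch.* Let bidders drop out at rate $1$. A bidder's expected effect on $f$, integrated over time, is exactly her Shapley value. So the expected time average of $f$ has bounded differences. Monotonicity compares it with $f$ in one direction, and a supermartingale gives the other. □

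The scale $h/\delta^2$ cannot be improved, as Example 1 shows with $n=2k$, $p=1/2$, and $\delta$ of order $1/\sqrt k$. For the usual Bayesian model we obtain the following.

**Corollary 1.** *Let $\rho_n$ be the VCG revenue from $n$ bidders drawn i.i.d. from any distribution over GS valuations bounded by $\bar v$. For $\delta,\eta\in(0,1)$, put $\Delta=39\,\bar v\ln(4/\eta)/\delta^2$. With probability $\ge1-\eta$,*
$$\mathbf E\rho_{\lfloor(1-\delta)n\rfloor}-\Delta\ \le\ \rho_n\ \le\ \mathbf E\rho_{\lceil(1+\delta)n\rceil}+\Delta .$$

## 3 Partition Discrepancy of VCG Auctions

In this section we determine the worst-case partition discrepancy for substitutes, and then show what goes wrong for complements.

### 3.1 Tight Bounds for Substitutes

The curve $R$ is monotone and bounded, so it can be steep at only a few rates. Together with Theorem 2, this gives our main upper bound.

**Theorem 3.** *(a) If $f$ is $h$-diffuse, then for all $x>0$,*
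$$\int_0^1\Pr\big(|f(S[p])-R(p)|\ge x\big)\,dp\le\frac{11\,f(S)\sqrt h}{x^{3/2}} .$$
*(b) If $\mathcal M$ is a finite class of auctions that are $h$-diffuse on $S$, then*
$$\bar\tau_{\mathcal M}\le30\,h^{1/3}\Big(\sum_{M\in\mathcal M}\mathsf{Rev}_M(S)\Big)^{2/3}.$$
*In particular, $\bar\tau_{\{\mathrm{VCG}\}}\le30\,\bar v^{1/3}W(S)^{2/3}$ for GS bidders.*

*Proof sketch.* The curve $R$ crosses at most $2f(S)/x$ multiples of $x/2$. A deviation of $x$ is likely only when $p$ is within about $\sqrt{h/x}$ of a crossing. Part (b) follows by a union bound. □

For unit-demand bidders with $\bar v=1$ and $K$ reserve vectors, this gives $\bar\tau_{\mathcal M}=O(\min\{m,(Km)^{2/3}\})$. Standard learning theory would suggest $\sqrt{m\log K}$ instead. In fact both the exponent of $m$ and the polynomial dependence on $K$ are necessary.

**Theorem 4.** *There is a constant $c>0$ such that for all $m\ge4$ and $K\ge1$, there are unit-demand bidders with $\bar v=1$ and a class $\mathcal M$ of at most $K$ VCG auctions with reserves satisfying*
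$$\tau_{\mathcal M}(p)\ge c\min\{m,(Km)^{2/3}\}\qquad\text{for every }p\in[1/4,1/2).$$
*For $K=1$ the auction can be plain VCG.*

*Proof sketch.* A copy of Example 1 with about $u^2$ items is critical on a window of width about $1/u$. So $u$ copies cover all rates, and we share them among the $K$ auctions. □

In particular, a class of about $\sqrt m$ auctions can have discrepancy $\Omega(W(S))$ at all these rates, although its pseudodimension is $O(\log m)$.

### 3.2 Complements

Without substitutes, averaging over $p$ does not help even for a single auction.

**Example 2** (Parity)**.** *There are $2z$ identical items. More than $z$ participants need two items and value a pair at $1$. Another $P\le2z$ participants are unit-demand with value $1$. Welfare is $z+\lfloor P/2\rfloor$. VCG extracts all of it when $P$ is odd, and leaves $P$ to the bidders when $P$ is even.*

Every failure of GS can be amplified in this way. Let $v$ be a valuation on a finite set of goods, and let the items be copies of those goods. A *$v$-bidder* values a bundle at $v(Y)$, where $Y$ is the set of goods of which the bundle contains a copy.

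**Theorem 5.** *Let $v$ be any monotone valuation that is not GS. There are a constant $c_v>0$ and markets $S^1,S^2,\dots$ of $v$-bidders and unit-demand bidders, with $\bar v=O(1)$ and $W(S^z)=\Theta(z)$, such that for every $p\in[1/4,1/2)$,*
$$\liminf_{z\to\infty}\ \tau_{\{\mathrm{VCG}\}}(p)\,/\,W(S^z)\ \ge\ c_v .$$

*Proof sketch.* At suitable prices, a $v$-bidder takes two particular goods together or takes neither. Unit-demand bidders enforce those prices, which reproduces Example 2. □

By Fatou's lemma, $\bar\tau_{\{\mathrm{VCG}\}}=\Omega(W(S^z))$ on these markets.

## 4 Learning Within an Instance from One Group

Theorem 4 limits any analysis that passes through balanced partition discrepancy. Learning needs less, since the main danger is that an auction looks better on the learning groups than it is on the participants. Theorem 2 rules this out once the learning groups are slightly smaller.

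Let $R_M(p)=\mathbf E\,\mathsf{Rev}_M(S[p])$. Define the *regret* of a selection rule on $S$ as
$$\int_0^{1/2}\mathbf E\big[\mathrm{OPT}_{\mathcal M}(S_{par})-\mathsf{Rev}_{\widehat M}(S_{par})\big]\,dp .$$
All parameters below are fixed before bids are collected, so LWI remains truthful whenever the auctions in $\mathcal M$ are.

**Theorem 6.** *Let $\mathcal M$ consist of $K\ge2$ auctions that are $h$-diffuse on $S$. Run LWI with $p\le1/2$, any $N\ge1$, and $q=e^{-2\delta}p/(1-p)$, where $\delta\in(0,1]$.*

*(a) With probability $\ge1-3\eta$,*
$$\mathsf{Rev}_{\widehat M}(S_{par})\ge\max_{M\in\mathcal M}R_M(pe^{-3\delta})-\frac{12h\ln(K/\eta)}{\delta^2}.$$

*(b) If $U\ge\max\{\mathrm{OPT}_{\mathcal M}(S),\,h\ln K\}$ and $\delta=(h\ln K/U)^{1/3}$, the regret is at most $8\,U^{2/3}(h\ln K)^{1/3}$.*

*Proof sketch.* Up to small errors, and for all $M$ at once, $R_M(pe^{-\delta})$ lies above the empirical revenue and below the revenue on $S_{par}$. □

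The benchmark in (a) is the expected revenue of a seller who knows all of $S$ and chooses the best auction for a slightly smaller random market. The guarantee extends to continuous classes.

**Corollary 2.** *Suppose the bidders are GS and $\ell$-demand, and the items are divided into $d$ categories with one reserve price each. Run LWI as in Theorem 6 over reserves that are multiples of $\bar v/(36m^3)$ in $[0,2\bar v)$. With probability $\ge1-3\eta$,*
$$\mathsf{Rev}_{\widehat M}(S_{par})\ge\sup_{r\in\mathbb R^d_{\ge0}}R_r(pe^{-3\delta})-O\Big(\frac{\ell\,\bar v\,(d\ln(2m)+\ln(1/\eta))}{\delta^2}\Big).$$

For unit-demand bidders with $\bar v=1$, Theorem 6(b) with $U=m$ gives regret $O((m^2\ln K)^{1/3})$. Neither more learning groups nor a different learning rule can improve this order.

**Theorem 7.** *There are constants $c,C>0$ such that for all $K\ge2$ and $m\ge C\ln K$, some class of at most $K$ VCG auctions with reserves has the following property. Let a possibly randomized rule choose $\widehat M$ from $p$, the identities of the participants, and the valuations of the non-participants. Then on some set of unit-demand bidders with $\bar v=1$, its regret is at least $c\,(m^2\ln K)^{1/3}$.*

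*Proof sketch.* We build $\lfloor\log_2K\rfloor$ independent submarkets with two options each. At a constant fraction of rates, the better option is decided by a critical copy of Example 1 whose outcome the rule cannot predict. □

## 5 Conclusions and Future Research

We showed that the partition discrepancy of VCG follows a tight cube-root law for substitutes, and that no larger domain admits a sublinear bound. We also showed that LWI with one slightly smaller learning group has optimal regret, which grows only with the logarithm of the number of auctions.

Two limitations suggest further work. First, our learning guarantees compare with the best auction on a random part of the market, so the loss from market shrinkage remains. Second, general bundling boosts can create complementarities among GS bidders, and Theorem 1 does not cover them. It would be useful to know exactly which boosted auctions are diffuse.

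## A Omitted results and proofs from Section 2

We use four known facts about GS valuations.

- **(G1)** If all bidders are GS, then $T\mapsto W(T)$ is submodular [Ausubel and Milgrom, 2002].
- **(G2)** If all bidders in $T$ are GS, then so is the valuation $V_T$, where $V_T(X)$ is their optimal welfare from the items in $X$ [Lehmann *et al.*, 2006].
- **(G3)** If a GS valuation has unique demands $X$ and $X'$ at prices $\pi\le\pi'$, then $|X'|\le|X|$ [Hatfield and Milgrom, 2005].
- **(G4)** A valuation $v$ is GS if and only if it is submodular and, for every $X$ and distinct $a,b,c\notin X$,
$$v(Xab)+v(Xc)\le\max\{v(Xac)+v(Xb),\ v(Xbc)+v(Xa)\},$$
where juxtaposition denotes union [Reijnierse *et al.*, 2002].

*Proof of Theorem 1.* Write $F=F_r$. The quantity $F(T)+r([m])$ is the optimal welfare of $T$ together with an additive bidder whose item values are $r$. So $F$ is submodular by (G1). Also $0\le D_iF\le\bar v$.

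Let $\Psi(T)=F(T)-\sum_{j\in T}D_jF(T)$. Fix $i\in T$, and for $A\subseteq T\setminus\{i\}$ let $u(A)=F(A\cup\{i\})-F(A)$. Then
$$\Psi(A\cup\{i\})-\Psi(A)=\sum_{j\in A}\big(D_jF(A)-D_jF(A\cup\{i\})\big)=-\sum_{j\in A}D_ju(A).$$
This is nonnegative by submodularity. Let $A=(T\setminus\{i\})[s]$ and $g(s)=\mathbf E\,u(A)$. Differentiating the multilinear extension of $u$ gives $sg'(s)=\mathbf E\sum_{j\in A}D_ju(A)$. Therefore
$$\mathrm{Sh}_i(\Psi,T)=-\int_0^1sg'(s)\,ds=\int_0^1g(s)\,ds-g(1)=\mathrm{Sh}_i(F,T)-D_iF(T)\le\bar v .$$
So $\Psi$ is $\bar v$-diffuse. By (1), this settles the case $r=0$.

For general $r$, it remains to show that adding a bidder $i\notin T$ raises $r(X_r(T))$ by an amount in $[0,\ell\bar v]$. Put $\pi_j=r_j+\varepsilon2^j$ for a sufficiently small $\varepsilon>0$. Then the auction's allocation is optimal for the reserves $\pi$, and $V_T-\pi$ takes distinct values on distinct sets. In particular, $X_r(T)$ is the unique demand of $V_T$ at $\pi$.

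Let $b$ be the bundle of $i$ in the auction on $T\cup\{i\}$. All $\pi_j$ are positive, so $|b|\le\ell$. The other bidders receive a set $X'$, which is the unique demand of $V_T$ after the prices of $b$ are made prohibitive. By (G2) and (G3), we have $X_r(T)\setminus b\subseteq X'$ and $|X'|\le|X_r(T)|$. So $X_r(T\cup\{i\})=X'\cup b$ contains $X_r(T)$ and at most $\ell$ further items. Every sold item has reserve at most $\bar v$, which finishes the proof. □

The next lemma is the usual Chernoff calculation, with the error absorbed into the participation rate. Bidders may have fixed or independent random valuations, and $G(T)$ may depend on the valuations of the bidders in $T$.

**Lemma 1.** *Suppose $0\le D_iG\le a$ for all $i$. Put $p_+=p(e^a-1)/a$ and $p_-=p(1-e^{-a})/a$. Then $\mathbf Ee^{-G(S[p])}\le e^{-\mathbf EG(S[p_-])}$. If $p_+\le1$, then also $\mathbf Ee^{G(S[p])}\le e^{\mathbf EG(S[p_+])}$.*

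*Proof.* Condition on all bidders but the last. Let $G$ equal $g$ without her and $g+Y$ with her, so that $Y\in[0,a]$. Convexity gives $e^Y-1\le Y(e^a-1)/a$. The conditional expectation of $e^G$ is therefore
$$e^g\big(1+p\,\mathbf E[e^Y-1]\big)\le e^{g+p_+\mathbf EY}.$$
The exponent is the average of $G$ over the last bidder at rate $p_+$. As a function of the other bidders it again has increments in $[0,a]$, so induction proves the second claim. The first follows in the same way from $e^{-Y}-1\le-Y(1-e^{-a})/a$. □

*Proof of Theorem 2.* Put $t=\delta/2\le1/2$ and $\mu=t/h$, so that $\lambda=\mu t$. Starting from a set $T_0$, let each bidder leave after an independent exponential time of mean $1$, and let $T_u$ be the set remaining at time $u$. This process has semigroup $P_uf(T)=\mathbf Ef(T[e^{-u}])$ and generator $Lf(T)=-\sum_{i\in T}D_if(T)$. If valuations are random, they are held fixed in these definitions. For $i\in T$,
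$$D_iP_uf(T)=e^{-u}\mathop{\mathbf E}_{A=(T\setminus\{i\})[e^{-u}]}\big[f(A\cup\{i\})-f(A)\big]\ge0 .$$
Substituting $s=e^{-u}$ gives
$$\int_0^\infty D_iP_uf(T)\,du=\mathrm{Sh}_i(f,T)\le h.\tag{2}$$

*Lower tail.* Let $G=\mu\int_0^tP_uf\,du$. Monotonicity gives $G\le\lambda f$, and (2) gives $0\le D_iG\le\mu h=t$. Apply Lemma 1 with $a=t$, for which $p_-\ge pe^{-t}$:
$$\mathbf Ee^{-\lambda f(S[p])}\le\exp\Big(-\mu\int_0^tR(p_-e^{-u})\,du\Big)\le e^{-\lambda R(pe^{-\delta})}.$$

*Upper tail.* For fixed valuations the claim is trivial if $pe^\delta>1$, so assume $pe^\delta\le1$. Put $a=-\ln(1-t)$ and $\kappa=t/a$. For $w\ge0$ define
$$G_w=\mu\int_0^wP_{\kappa u}f\,du .$$
By (2), $0\le D_iG_w\le\mu h/\kappa=a$. Also $\partial_wG_w=\mu P_{\kappa w}f=\mu f+\kappa LG_w$. For $y\in[0,a]$, convexity gives $e^{-y}-1\le-\kappa y$. Hence
$$e^{-G_w}Le^{G_w}=\sum_i\big(e^{-D_iG_w}-1\big)\le\kappa LG_w=\partial_wG_w-\mu f.\tag{3}$$
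For $0\le u\le t$ let
$$Z_u=\exp\Big(\mu\int_0^uf(T_y)\,dy+G_{t-u}(T_u)\Big).$$
The state space is finite, so Dynkin's formula and (3) give, with $w=t-u$,
$$\frac{d}{du}\mathbf E[Z_u\mid T_0]=\mathbf E\Big[Z_u\cdot\big(\mu f-\partial_wG_w+e^{-G_w}Le^{G_w}\big)(T_u)\ \Big|\ T_0\Big]\le0 .$$
Since $f(T_y)\ge f(T_t)$ for $y\le t$, we have $Z_t\ge e^{\lambda f(T_t)}$. It follows that $\mathbf E[e^{\lambda f(T_t)}\mid T_0]\le e^{G_t(T_0)}$.

Take $T_0=S[pe^t]$, so that $T_t$ is distributed as $S[p]$. We have $a\ge t(1+t/2)$, and $e^{-t}\le1-t+t^2/2\le(1-t)(1+t/2)$ because $t\le1/2$. So
$$\frac{e^a-1}{a}=\frac{t}{(1-t)a}\le\frac1{(1-t)(1+t/2)}\le e^t .$$
Thus Lemma 1 applies to $G_t$ at rate $pe^t$, with $p_+\le pe^{\delta}$. Since $G_t\le\lambda f$, it yields $\mathbf Ee^{\lambda f(S[p])}\le e^{\lambda R(pe^\delta)}$. The tail bounds follow from Markov's inequality. □

*Proof of Corollary 1.* Let $S$ consist of $2n$ i.i.d. bidders, and let $f$ be VCG revenue. Each of the events $|S[1/2]|\ge n$ and $|S[1/2]|\le n$ has probability at least $1/2$. By monotonicity, each tail probability of $\rho_n$ is therefore at most twice the corresponding one for $f(S[1/2])$. Theorem 2 with $\delta/3$ shows that, with probability $\ge1-\eta$,
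$$R(e^{-\delta/3}/2)-x\le\rho_n\le R(e^{\delta/3}/2)+x,\qquad x=36\,\bar v\ln(4/\eta)/\delta^2 .$$
At these two rates the expected number of participants is within $\delta n/2$ of $n$. By Hoeffding's inequality, the number exceeds $(1+\delta)n$ with probability at most $e^{-\delta^2n/4}$, and the same bound holds for falling below $(1-\delta)n$. Revenue is at most $2n\bar v$. So replacing the two values of $R$ by the expectations in the statement costs at most $2n\bar v\,e^{-\delta^2n/4}\le3\bar v/\delta^2$. □

## B Omitted proofs from Section 3

*Proof of Theorem 3.* (a) The function $R$ increases continuously from $0$ to $f(S)$. For each integer $j$ with $1\le j\le2f(S)/x$, choose $p_j\in(0,1]$ with $R(p_j)=jx/2$. Fix $p\in(0,1)$.

If $f(S[p])\ge R(p)+x$ is possible, then $R(p)+x\le f(S)$, so some $j$ satisfies $R(p)<R(p_j)\le R(p)+x/2$. With $\delta=p_j-p$ we have $pe^\delta\le p_j$. Theorem 2 then bounds the probability of this deviation by $e^{-(p-p_j)^2x/(8h)}$.

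Likewise, if $f(S[p])\le R(p)-x$ is possible, a different $j$ satisfies $R(p)-x/2\le R(p_j)<R(p)$. With $\delta=p-p_j$ we have $pe^{-\delta}\ge p_j$, and the same bound holds. The integral in (a) is therefore at most
$$\sum_j\int_{\mathbb R}e^{-(p-p_j)^2x/(8h)}\,dp\le\frac{2f(S)}x\sqrt{\frac{8\pi h}{x}}\le\frac{11f(S)\sqrt h}{x^{3/2}} .$$

(b) Both $S_{par}$ and $S_1$ are distributed as $S[p]$. The triangle inequality and Jensen's inequality give
$$\tau_{\mathcal M}(p)\le2\,\mathbf E\max_M\big|\mathsf{Rev}_M(S[p])-R_M(p)\big| .$$
Put $A=11\sqrt h\sum_M\mathsf{Rev}_M(S)$. By (a) and a union bound,
$$\bar\tau_{\mathcal M}\le2\int_0^\infty\min\{1,Ax^{-3/2}\}\,dx=6A^{2/3}.$$
Finally, $6\cdot11^{2/3}<30$. □

*Proof of Theorem 4.* Let $u=\lfloor\min\{\sqrt m/2,(Km/4)^{1/3}\}\rfloor\ge1$. Form $\lceil u/K\rceil$ blocks, each with $2u^2$ items and $4u^2$ bidders. A bidder has value $1$ for any one item of her own block and $0$ for all other items. This uses at most $2u^2+2u^3/K\le m$ items, and the remaining items are worthless.

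Give each pair of an auction $M$ and a block $g$ a supply $s_{M,g}\in\{u^2+ju:0\le j<u\}$, using every value at least once. This is possible because there are at least $u$ pairs. Auction $M$ sets reserve $0$ on $s_{M,g}$ items of block $g$ and reserve $2$ on the others. For $K=1$ we can instead make those other items worthless and use plain VCG. If $N_g$ bidders of block $g$ participate, then
$$\mathsf{Rev}_M(S_{par})=\sum_gs_{M,g}\,\mathbf 1\{N_g>s_{M,g}\}.$$

Fix $p\in[1/4,1/2)$ and choose $(M,g)$ with $|s_{M,g}-4u^2p|\le u$. The variable $N_g$ is binomial with mean $4u^2p$ and standard deviation at least $\sqrt3u/2$. So $\theta=\Pr(N_g>s_{M,g})$ is bounded away from $0$ and $1$ by an absolute constant. For large $u$ this follows from the Berry-Esseen theorem. For bounded $u$ it follows by considering the outcomes $N_g=0$ and $N_g=4u^2$.

Let $X=\mathsf{Rev}_M(S_{par})$ and $\nu=\mathbf EX$. The blocks are independent, so Jensen's inequality gives
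$$\mathbf E|X-\nu|\ge2s_{M,g}\,\theta(1-\theta)=\Omega(u^2).$$
Let $Y=\mathbf E[\mathsf{Rev}_M(S_1)\mid S_{par}]$. It has mean $\nu$ and is nonincreasing in $S_{par}$, while $\sigma=\operatorname{sgn}(X-\nu)$ is nondecreasing. By Harris's inequality, such functions are nonpositively correlated under a product measure, so $\mathbf E[\sigma(Y-\nu)]\le0$. Hence
$$\tau_{\mathcal M}(p)\ge\mathbf E[\sigma(X-Y)]\ge\mathbf E|X-\nu|=\Omega(u^2).$$
Since $u^2=\Omega(\min\{m,(Km)^{2/3}\})$, the theorem follows. □

*Proof of Theorem 5.* Implicit constants may depend on $v$.

*Step 1: prices.* For a set $X$ and goods $j,k\notin X$, let $d_{jk}=v(Xj)+v(Xk)-v(X)-v(Xjk)$. By (G4), we can choose $X$ and goods outside $X$ so that one of the following holds.

- *Case 1.* $d_{ab}<0$. Put $B=\emptyset$.
- *Case 2.* $v$ is submodular and $0\le d_{ab}<\min\{d_{ac},d_{bc}\}$. Put $B=\{c\}$.

Let $Q=\{a,b\}\cup B$. We claim that for some prices $\pi$, the function $w(Y)=v(X\cup Y)-v(X)-\pi(Y)$ on subsets of $Q$ is maximized exactly at $\{a,b\}$ and $B$. Choosing $\pi$ amounts to choosing $w$ on singletons, and then $w(jk)=w(j)+w(k)-d_{jk}$.

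In Case 1, take $w(a)=w(b)=d_{ab}/2<0$, which gives $w(ab)=w(\emptyset)=0$. In Case 2, take
$$w(a)=w(b)=d_{ab}+\xi,\qquad w(c)=d_{ab}+2\xi,\qquad 0<2\xi<\min\{d_{ac},d_{bc}\}-d_{ab}.$$
Then $w(ab)=w(c)>w(a)>\max\{0,w(ac),w(bc)\}$. Submodularity gives $w(abc)\le w(ab)+w(ac)-w(a)<w(ab)$. This proves the claim.

Each $\pi_j$ is positive. Otherwise, adding $j$ to the maximizer that lacks it would give a third maximizer.

Let $\gamma>0$ be the gap between the largest and next largest distinct values of $w$, and put $\varepsilon=\min\{\gamma,\pi_a,\pi_b\}/2$. Define *base prices* $\beta_a=\pi_a-\varepsilon$, $\beta_b=\pi_b-\varepsilon$, $\beta_j=\pi_j$ for $j\in B$, and $\beta_j=0$ for $j\in X$. A bidder's *surplus* is her value minus the base price of her bundle. With $U=v(X)+w(B)\ge0$, a $v$-bidder has surplus $U+2\varepsilon$ from $Xab$ and surplus $U$ from $X\cup B$. No bundle gives her more than $U+2\varepsilon$, and any bundle giving more than $U$ contains copies of both $a$ and $b$.

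*Step 2: the market.* The items are $z$ copies each of $a$ and $b$, and $8z$ copies of each good in $X\cup B$. The set $S^z$ contains:

- $8z$ $v$-bidders;
- for each $j\in Q$, $64z$ unit-demand *floor* bidders who value a copy of $j$ at $\beta_j$;
- $2z$ unit-demand *flexible* bidders who value a copy of $j\in\{a,b\}$ at $\beta_j+2\varepsilon$.

Suppose $T$ contains $V\ge z$ $v$-bidders, at least $8z$ floor bidders of each kind, and $P$ flexible bidders. Let $\beta$ be the total base price of all items. We claim that
$$W(T)=\beta+UV+2\varepsilon\big(z+\lfloor P/2\rfloor\big).\tag{4}$$
Welfare is at most $\beta$ plus the total surplus, and floor bidders have surplus at most $0$. Suppose $y$ $v$-bidders have surplus above $U$ and $k\le P$ flexible bidders have positive surplus. Then $2y+k\le2z$, so $y+k\le z+\lfloor P/2\rfloor$. This gives the upper bound in (4).

To attain it, give $Xab$ to $z-\lceil P/2\rceil$ $v$-bidders and $X\cup B$ to the other $v$-bidders. Give each flexible bidder a copy of $a$ or $b$, and give the remaining copies of goods in $Q$ to floor bidders. This proves (4), and it shows that $W(S^z)=\Theta(z)$.

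*Step 3: revenue.* Suppose $T$ has more than $z$ $v$-bidders and more than $8z$ floor bidders of each kind. Then (4) also holds after any one deletion. So $D_iW(T)$ equals $U$ for a $v$-bidder, $0$ for a floor bidder, and $2\varepsilon\mathbf 1\{P\text{ even}\}$ for a flexible bidder. With $C_z=\beta+2\varepsilon z$, equation (1) gives
$$\mathsf{Rev}(T)=C_z-\varepsilon(-1)^PP-\varepsilon\mathbf 1\{P\text{ odd}\}.$$
For $p\ge1/4$, this formula applies to $S_{par}$ and to $S_1$ except with probability $e^{-\Omega(z)}$. Revenue is always $O(z)$, so the exceptions contribute $o(1)$ to expectations. Thus $\mathbf E|\mathsf{Rev}(S_{par})-C_z|\ge2\varepsilon pz-O(1)$.

Given $S_{par}$, the number $P_1$ of flexible bidders in $S_1$ is binomial with some number $k$ of trials and success probability $q\in(0,1)$. We have $\mathbf E[(-1)^{P_1}P_1\mid S_{par}]=-kq(1-2q)^{k-1}$ for $k\ge1$, which for fixed $p$ is bounded uniformly in $k$. So $\mathbf E\big|\mathbf E[\mathsf{Rev}(S_1)\mid S_{par}]-C_z\big|=O_p(1)$. The triangle inequality gives $\tau_{\{\mathrm{VCG}\}}(p)\ge\varepsilon z/2-O_p(1)$, as required. □

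## C Omitted proofs from Section 4

*Proof of Theorem 6.* Let $\widehat R_M$ be the average revenue of $M$ on the learning groups, and put $\lambda=\delta^2/(4h)$. Define
$$\begin{aligned}Y^1_M&=R_M(pe^{-\delta})-\mathsf{Rev}_M(S_{par}),&Y^2_M&=\widehat R_M-R_M(pe^{-\delta}),\\Y^3_M&=R_M(pe^{-3\delta})-\widehat R_M,&Y^4_M&=\mathsf{Rev}_M(S_{par})-R_M(pe^{\delta}).\end{aligned}$$
Each learning group is marginally distributed as $S[pe^{-2\delta}]$. By Theorem 2, and by convexity of the exponential for the average over groups, $\mathbf Ee^{\lambda Y^k_M}\le1$ for all $k$ and $M$. No independence between the groups is needed. Hence $Y^k=\max_MY^k_M$ satisfies
$$\Pr\big(Y^k\ge\ln(K/\eta)/\lambda\big)\le\eta\qquad\text{and}\qquad\mathbf EY^k\le(\ln K)/\lambda .$$
By the choice of $\widehat M$,
$$\mathsf{Rev}_{\widehat M}(S_{par})\ge\max_M\widehat R_M-Y^1-Y^2.\tag{5}$$
Since $\max_M\widehat R_M\ge\max_MR_M(pe^{-3\delta})-Y^3$, part (a) follows.

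For (b), let $R^*=\max_MR_M$, which increases from $0$ to $\mathrm{OPT}_{\mathcal M}(S)\le U$. We have $\mathrm{OPT}_{\mathcal M}(S_{par})\le R^*(pe^\delta)+Y^4$ and $\mathbf E\max_M\widehat R_M\ge R^*(pe^{-2\delta})$. By (5), the regret is at most
$$\int_0^{1/2}\big(R^*(pe^{\delta})-R^*(pe^{-2\delta})\big)\,dp+\frac{6h\ln K}{\delta^2}.$$
Substituting $p=e^y$ bounds the integral by $\frac12\int_{\mathbb R}\big(R^*(e^{y+\delta})-R^*(e^{y-2\delta})\big)dy\le\frac32\delta U$. The stated $\delta$ makes the total at most $7.5\,U^{2/3}(h\ln K)^{1/3}$. □

*Proof of Corollary 2.* The grid has $(72m^3)^d$ points. By Theorems 1 and 6(a), it suffices to find for each $r$ a grid point $r'$ with $\mathsf{Rev}_{r'}(T)\ge\mathsf{Rev}_r(T)-\bar v$ for all $T$.

Items with reserve above $\bar v$ are never sold, so we may assume all $r_j\le2\bar v$. Put $\theta=1/(18m^2)$ and $\gamma=\bar v/(36m^3)$. Let $r'$ be $(1-\theta)r$ rounded down to multiples of $\gamma$. Then $\theta r_j\le r_j-r'_j\le\theta r_j+\gamma$. So the total reserve of any set drops by at most $\zeta=3m\theta\bar v=\bar v/(6m)$.

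Let $X=X_r(T)$ and $X'=X_{r'}(T)$. Adding the optimality conditions for these two sets gives $(r-r')(X')\ge(r-r')(X)$. Hence $r(X')\ge r(X)-m\gamma/\theta$, and so $r'(X')\ge r(X)-\bar v/2-\zeta$.

Also $0\le F_{r'}-F_r\le\zeta$ on every set of bidders, so $D_iF_{r'}(T)\le D_iF_r(T)+\zeta$. Only the at most $m$ winners can have $D_iF_{r'}(T)>0$. By (1), the total loss is at most $\bar v/2+(m+1)\zeta\le\bar v$. □

*Proof of Theorem 7.* Let $d=\lfloor\log_2K\rfloor$ and $u=\lfloor(m/2d)^{1/3}\rfloor$. Let $H\ge3$ be an absolute integer constant chosen below. By taking $C$ large, we may assume that $u$ is large and $u\ge2H$.

*The instance.* There are $d$ independent submarkets. Each has blocks $j=0,\dots,J$, where $J=\lfloor u/H\rfloor+1$. Block $j$ has $s_j=u^2+(j-1)Hu$ identical items, so $s_j\in[u^2/2,2u^2]$. This uses at most $2du^3\le m$ items in total.

Each block has $8u^2$ unit-demand bidders. Each bidder is independently *active* with probability $1/2$, and otherwise has the zero valuation. An active bidder wants only items of her own block. Her value is $u^2/s_j$ if $j\ge1$, and $u^2/(2s_0)$ if $j=0$. These values are at most $1$.

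An auction in the class opens, in each submarket, either the even blocks or the odd blocks. Open blocks have reserve $0$, and the others have reserve $2$. There are $2^d\le K$ such auctions.

Call block $j$ *full* if it has more than $s_j$ active participants. An open block earns nothing unless it is full. If it is full, it earns $u^2$, or $u^2/2$ when $j=0$. So if exactly the blocks $0,\dots,k$ are full, the option with the parity of $k$ beats the other option by $u^2/2$.

*Critical rates.* Fix $p\in[1/4,1/2]$ such that $|4u^2p-s_j|\le u$ for some $j\ge1$. These rates have measure at least $1/(4H)$. Fix a submarket. The number of active participants in any block has mean $4u^2p$ and variance at most $2u^2$. For $k\ne j$, this mean is at least $H|k-j|u/2$ away from $s_k$. By Chebyshev's inequality, all blocks below $j$ are full and no block above $j$ is full, except with probability at most
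$$\sum_{k\ne j}\frac{8}{H^2(k-j)^2}\le\frac{27}{H^2}.$$
Outside this exceptional event, the rule loses $u^2/2$ in the submarket unless its choice correctly guesses whether block $j$ is full.

*The guess is often wrong.* Let $n'$ be the number of participants in block $j$. By Chebyshev's inequality, $|n'-8u^2p|\le2u$ with probability at least $1/2$. In that case $n'\ge u^2$ and $|n'/2-s_j|\le2u$. Given everything the rule sees, the number of active participants in block $j$ is binomial with parameters $n'$ and $1/2$, and $s_j$ is within four standard deviations of its mean. By the Berry-Esseen theorem, both outcomes then have conditional probability at least an absolute constant $c_0>0$.

So the guess is wrong with probability at least $c_0/2$. Choose $H$ with $27/H^2\le c_0/4$. The expected loss in each submarket is then at least $c_0u^2/8$. Summing over submarkets and integrating over $p$, the expected regret on this random instance is at least $c_0du^2/(32H)=\Omega((m^2\ln K)^{1/3})$. Some fixed set of bidders therefore has at least this regret. □
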